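# Oscillating Smoothing Schedules Can Drive Continuous Iteratively Reweighted Least Squares to a Wrong Linear Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo and Ye proved an error bound for continuous iteratively reweighted least squares (CIRLS) on the convex REAPER problem, with a smoothing parameter that decreases to a positive limit. We ask whether this limit can be zero. We consider nonincreasing schedules that tend to zero and whose consecutive ratios are bounded away from zero. If the ratios jump by a fixed amount at bounded intervals, we construct spanning data, for every target dimension $d\ge4$, on which CIRLS converges to a point whose objective value is arbitrarily many times the optimum. Halving the parameter at every second step is one such schedule. If instead the differences of consecutive ratios tend to zero, the objective values converge to the optimum on all spanning data. Hence a schedule with periodic ratios works on all spanning data, in all dimensions, if and only if it is geometric.

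**Keywords:** Linear Models, Iteratively Reweighted Least Squares, Smoothing Schedule, Convex Relaxation, Counterexample

## 1. Introduction

Many tasks in data analysis require a $d$-dimensional subspace that fits a finite multiset $\chi=\{x_1,\dots,x_N\}\subset\mathbb R^D$, where $1\le d<D$. Principal component analysis minimizes the sum of squared distances and is sensitive to outliers. The sum of distances is more robust, but its minimization over subspaces is not a convex problem. Lerman, McCoy, Tropp and Zhang [1] relaxed the orthoprojector onto the subspace to a matrix $P$ with eigenvalues in $[0,1]$. In terms of $Q=I-P$, their REAPER problem is

$$
F_\star=\min_{Q\in\mathcal Q}F(Q),\qquad F(Q)=\sum_{i=1}^N\|Qx_i\|,\qquad \mathcal Q=\{Q:0\preceq Q\preceq I,\ \operatorname{tr}Q=D-d\}. \tag{1}
$$

They solve (1) by iteratively reweighted least squares (IRLS) with a fixed smoothing parameter $\delta>0$. The CIRLS algorithm of Luo and Ye [2] uses $\delta_k=\eta^k+\delta$ instead, with $0<\eta<1$. They proved that if $\chi$ spans $\mathbb R^D$, then every limit point $Q_\delta$ satisfies

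$$
F(Q_\delta)-F_\star\le\tfrac12\delta N. \tag{2}
$$

Their proof uses only that $\delta_k$ decreases to $\delta>0$, and the bound does not depend on how it does so. Since (1) is convex, one might expect every positive schedule that decreases to zero to give an exact minimizer.

Earlier work on IRLS does not decide this. Beck [3] treats fixed smoothing. The results of [4] [5] [6] [7] let the parameter vanish, but choose it from the iterates. For nuclear norm minimization, Kümmerle, Masak and Stöger [8, Section 3.3] remark that it is unclear whether a fixed decreasing schedule admits convergence guarantees. In the counterexamples of Kuhn [9] and of Straszak and Vishnoi [10], there is no smoothing and a weight becomes infinite. In that of Aravkin, Burke and He [11], an adaptive parameter stalls at a positive value. We know of no earlier counterexample, for REAPER or for unconstrained $l_1$ regression, in which the parameter stays positive and decreases to zero.

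We show that the expectation is false. Suppose that $\delta_k$ decreases to zero and that the ratios $\rho_k=\delta_k/\delta_{k-1}$ are bounded away from zero.

- If $\rho_k$ jumps by a fixed amount at bounded intervals, then for $4\le d<D$ the limit of CIRLS has no finite approximation ratio over spanning data (Theorem 1).
- If $\rho_k-\rho_{k-1}\to0$, then (2) holds with $\delta=0$ on all spanning data (Theorem 2).

So the floor can be removed from the particular schedule of [2], but not from some arbitrarily small relative perturbations of it.

Section 2 states the algorithm. Section 3 constructs the counterexample, and Section 4 proves the convergence theorem. Section 5 compares common schedules, and Section 6 concludes.

## 2. The CIRLS Algorithm

Throughout, a *schedule* is a positive sequence $\delta_k\to0$ such that

$$
0<\underline\rho\le\rho_k:=\delta_k/\delta_{k-1}\le1\qquad(k\ge1)
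$$

for some constant $\underline\rho$. We put $\rho_0=1$.

**Algorithm 1** (CIRLS with a prescribed schedule). The input is a multiset $\chi$ spanning $\mathbb R^D$. Set $w_i^0=\delta_0$ for all $i$. For $k=0,1,2,\dots$ compute

$$
Q^k=\underset{Q\in\mathcal Q}{\arg\min}\sum_i\frac{\|Qx_i\|^2}{w_i^k},\qquad w_i^{k+1}=\max\{\delta_{k+1},\|Q^kx_i\|\}.
$$

This is the iteration of [2], with the same uniform start, run without a stopping test. Our $w_i$ are the reciprocals of the weights there, and the index of the schedule is shifted by one. We use the notation

$$
C^k=\sum_i\frac{x_ix_i^{\mathrm T}}{w_i^k},\qquad y_i^k=\frac{Q^kx_i}{w_i^k},\qquad G^k=Q^kC^k=\sum_iy_i^kx_i^{\mathrm T},
$$

so that

$$
w_i^{k+1}=\max\{\delta_{k+1},\,w_i^k\|y_i^k\|\}. \tag{3}
$$

The subproblem is solved by the water-filling formula of [1]. We include its proof.

**Lemma 1** *Let $C\succ0$ have eigenvalues $c_j$, and let $\theta>0$ solve $\sum_j\min\{1,\theta/c_j\}=D-d$. The unique minimizer of $\operatorname{tr}(QCQ)$ on $\mathcal Q$ is $Q=\min\{I,\theta C^{-1}\}$, where the minimum acts on eigenvalues. The matrix $G=QC$ is positive definite, its largest eigenvalue is $\theta$ with multiplicity at least $d+1$, and*

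$$
(\theta I-G)(I-Q)=0,\qquad \theta\le\langle G,Q\rangle\le\langle G,Q'\rangle\quad(Q'\in\mathcal Q).
$$

*Proof.* In an eigenbasis of $C$ we have $G=\operatorname{diag}(\min\{c_j,\theta\})$, which gives the identity. Since $\operatorname{tr}Q'=\operatorname{tr}Q$,

$$
\langle G,Q'-Q\rangle=\sum_{c_j<\theta}(\theta-c_j)(1-Q'_{jj})\ge0.
$$

This is the optimality condition for a strictly convex function. All eigenvalues of $Q$ are positive, so at most $D-d-1$ of them equal $1$. The others number at least $d+1$ and sum to at least $1$, and $G$ acts as $\theta$ on their eigenvectors. ∎

## 3. Failure of the CIRLS Algorithm

We call a schedule *oscillating* if there are $\beta\in(0,1]$ and an integer $L\ge1$ such that

$$
\max_{k\le j<k+L}|\rho_j-\rho_{j-1}|\ge\beta\qquad\text{for all }k\ge1. \tag{4}
$$

If (4) holds for all large $k$, it holds for all $k$ with a larger $L$.

Put $s=\beta/(6L)$ and $L'=L\lceil2/\beta\rceil$. Call $k\ge1$ a *rise* if $\rho_k\ge\rho_{k-1}+3s$, and a *fall* if $\rho_k\le\rho_{k-1}-3s$. Over $L$ consecutive indices without a rise, the increments of $\rho$ sum to at most $-\beta+3sL=-\beta/2$. Since $0<\rho_k\le1$, any $L'$ consecutive positive indices contain a rise. By symmetry they also contain a fall.

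The idea is to make the least squares step distinguish rises from falls. Two residuals would have to grow for the iteration to escape from a wrong subspace. We arrange that one is pushed below the smoothing parameter at every fall, and the other at every rise.

We first build a scalar model. Fix $R\ge1$ and $d\ge4$, and let $1/\varepsilon$ be a large integer. For $j=1,2,3,4$, let $(\mu_j,\alpha_j)$ be $(1,0)$, $(1+s,0)$, $(1,s)$, $(1+s,s)$, respectively. For $t=(t_0,\dots,t_4)$ put

$$
f(t)=(t_1-t_2-t_3+t_4)/s^2.
$$

Define affine functions $\ell_i$ and positive integers $n_i$, for $0\le i\le d+4$, by

$$
\begin{aligned}
&\ell_0=t_0,&&n_0=\varepsilon^{-4},\\
&\ell_j=t_j\quad(1\le j\le4),&&n_j=\varepsilon^{-1},\\
&\ell_5=4Rf,\quad \ell_6=4R(1-f),&&n_5=n_6=1,\\
&\ell_7=\varepsilon\Big(t_0-\varepsilon\textstyle\sum_{j=1}^4\mu_jt_j\Big),&&n_7=\varepsilon^{-4},\\
&\ell_8=\varepsilon\Big(1-\varepsilon^2t_0-\varepsilon^5\textstyle\sum_{j=1}^4\mu_j\alpha_jt_j\Big),&&n_8=\varepsilon^{-8},\\
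&\ell_i=0\quad(i\ge9),&&n_i=1.
\end{aligned}
$$

Let

$$
K=\frac{85R}{\underline\rho\, s^2},\qquad V=K^{L'},\qquad \mathcal B=[1,V]^7\times\{1\}^{d-2}.
$$

For $v=(v_0,\dots,v_{d+4})\in\mathcal B$, let $t(v)$ be the unique minimizer of $\sum_in_iv_i\ell_i(t)^2$.

**Lemma 2** *For sufficiently small $\varepsilon$, depending only on $R,\underline\rho,\beta,L$, the following holds for every schedule satisfying (4). Let $v^0=(1,\dots,1)$. Suppose that for $0\le k\le m$ we have $v^k\in\mathcal B$ and*

$$
v_i^{k+1}=\max\{1,\,v_i^ku_i^k/\rho_{k+1}\},\qquad\text{where}\quad\big|u_i^k-|\ell_i(t(v^k))|\big|\le\varepsilon. \tag{5}
$$

*Then $v^{m+1}\in\mathcal B$.*

*Proof.* The constants in $O(\cdot)$ depend only on $R,\underline\rho,\beta,L$. Since $v_7=v_8=1$ on $\mathcal B$, the normal equations for $t(v)$ are

$$
\begin{aligned}
v_0t_0&=\varepsilon^{-1}\ell_8-\varepsilon\ell_7,\\
v_jt_j&=\mu_j\varepsilon^{-1}(\ell_7+\alpha_j\ell_8)-\varepsilon(v_5\ell_5\partial_j\ell_5+v_6\ell_6\partial_j\ell_6)\qquad(1\le j\le4).
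\end{aligned}
$$

Their coefficients are within $O(\varepsilon)$ of those of the triangular system $v_0t_0=1$, $v_jt_j=\mu_j(t_0+\alpha_j)$, whose inverse is bounded on $\mathcal B$. Hence, uniformly on $\mathcal B$,

$$
t_0(v)=\frac1{v_0}+O(\varepsilon),\qquad t_j(v)=\frac{\mu_j(1/v_0+\alpha_j)}{v_j}+O(\varepsilon). \tag{6}
$$

In particular $|t_j(v)|\le5$ for $0\le j\le4$.

For $i\ge7$ we have $u_i^m=O(\varepsilon)$, so $v_i^{m+1}=1$.

By (5) and (6), $v_0^k=1/\rho_k+O(\varepsilon)$ for $0\le k\le m+1$. Using (5) and (6) again,

$$
v_j^{k}=\max\Big\{1,\frac{\mu_j(\rho_{k-1}+\alpha_j)}{\rho_k}\Big\}+O(\varepsilon)\qquad(1\le j\le4,\ 1\le k\le m+1).
$$

These errors do not accumulate, because the previous value of $v_j$ cancels in the product $v_jt_j$. Thus $v_j^{m+1}\le5/\underline\rho\le V$ for $0\le j\le4$.

Substituting in (6) gives, for $1\le k\le m$ and $1\le j\le4$,

$$
t_j(v^k)=(\rho_k+\alpha_j)\min\Big\{\mu_j,\frac{\rho_k}{\rho_{k-1}+\alpha_j}\Big\}+O(\varepsilon).
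$$

At a fall, the minimum is its second entry for every $j$. Then $t_1-t_2$ and $t_3-t_4$ are $O(\varepsilon)$, so $f=O(\varepsilon)$ and $v_5^{k+1}=1$.

At a rise, $(1+s)(\rho_{k-1}+s)\le\rho_{k-1}+3s\le\rho_k$, so the minimum is $\mu_j$ for every $j$. Then $f=1+O(\varepsilon)$ and $v_6^{k+1}=1$.

At every step, $u_i^k\le4R(1+20/s^2)+\varepsilon\le85R/s^2$ for $i=5,6$, so $v_i^{k+1}\le Kv_i^k$. Both coordinates start at $1$ and are reset to $1$ at least once in any $L'$ consecutive positive indices. Hence $v_5^{m+1},v_6^{m+1}\le K^{L'}=V$. ∎

We now realize this model by data.

**Theorem 1** *Let the schedule be oscillating, let $4\le d<D$, and let $R\ge1$. There is a multiset $\chi$ spanning $\mathbb R^D$ on which the iterates of Algorithm 1 converge to an orthoprojector $\bar Q$ with*

$$
F(\bar Q)\ge RF_\star>0.
$$

*Every minimizer $Q_\star$ of (1) satisfies $\|\bar Q-Q_\star\|\ge1-1/R$ in the spectral norm. The data depend on the schedule only through $\delta_0,\underline\rho,\beta,L$.*

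*Proof.* Scaling the data and the schedule by the same factor does not change $Q^k$, so we assume $\delta_0=1$. Fix $\varepsilon$ as in Lemma 2.

*The data.* Write $\ell(t)=b+Bt$, where $B$ has $d+5$ rows and rank $5$. Choose a $d\times(d+5)$ matrix $A$ whose kernel is the range of $B$. The vector $g=Ab$ is nonzero, because $\ell_5+\ell_6=4R$ prevents $\ell$ from vanishing. Scale $A$ so that $\|g\|=1$, and write its columns as $n_ia_i$.

The range of $\ell$ is $\{z:\sum_in_iz_ia_i=g\}$. Minimizing $\sum_in_iv_iz_i^2$ over this set by Lagrange multipliers gives

$$
\ell_i(t(v))=\frac{g^{\mathrm T}M(v)^{-1}a_i}{v_i},\qquad M(v)=\sum_i\frac{n_ia_ia_i^{\mathrm T}}{v_i}\succ0. \tag{7}
$$

Put $c=\max_{v\in\mathcal B}\operatorname{tr}M(v)^{-1}$. For a large integer $n\ge\max\{2c,2RD\}$, let $U=gg^{\mathrm T}+n^{-1}(I-gg^{\mathrm T})$. Identify $\mathbb R^d$ with the span of the coordinate vectors $e_1,\dots,e_d$. The data are:

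- $n_i$ copies of $x_i=nU^{-1}a_i$, for $0\le i\le d+4$;
- $n$ copies of $e=e_{d+1}$;
- one copy of each of $e_{d+2},\dots,e_D$.

They span $\mathbb R^D$. Copies of a point always have the same weight, so we index weights by the points just listed.

*The iteration.* Put $v_i^k=w_i^k/\delta_k$. We show by induction that $v^k\in\mathcal B$, that $1-c/n\le w_e^k\le1$, and that $e_{d+2},\dots,e_D$ have weight $1$. This holds for $k=0$. Assume it up to $k$, and write $M=M(v^k)$. Then

$$
(C^k)^{-1}=\operatorname{diag}\big(\delta_kn^{-2}UM^{-1}U,\ w_e^k/n,\ I\big).
$$

Let $\kappa_k=\delta_k\operatorname{tr}(UM^{-1}U)/n\le c\delta_k/n$. Lemma 1 applies with $\theta=n/(w_e^k+\kappa_k)\ge1$ and gives

$$
Q^k=\operatorname{diag}\Big(\frac{\delta_kUM^{-1}U}{n(w_e^k+\kappa_k)},\ \frac{w_e^k}{w_e^k+\kappa_k},\ I\Big),\qquad y_i^k=\frac{UM^{-1}a_i}{v_i^k(w_e^k+\kappa_k)}. \tag{8}
$$

The middle entry of $Q^k$ lies in $[1-c/n,1]$. This gives the last two assertions at $k+1$.

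Also $|w_e^k+\kappa_k-1|\le c/n$, and $U\to gg^{\mathrm T}$ as $n\to\infty$. By (7), (8) and the compactness of $\mathcal B$, we can fix $n$, independently of $k$ and of the schedule, so that

$$
\big|\,\|y_i^k\|-|\ell_i(t(v^k))|\,\big|\le\varepsilon .
$$

Now (3) is (5) with $u_i^k=\|y_i^k\|$, and Lemma 2 gives $v^{k+1}\in\mathcal B$. The induction is complete.

*The limit.* Since $\delta_k\to0$, (8) shows that $Q^k\to\bar Q=\operatorname{diag}(0,1,I)$. Thus $F(\bar Q)\ge n$.

The sum $\ell_5+\ell_6$ is constant, so the indicator vector of $\{5,6\}$ is orthogonal to $\ker A$. It therefore equals $A^{\mathrm T}h$ for some $h\in\mathbb R^d$. Then

$$
\sum_in_i|a_i^{\mathrm T}h|=2,\qquad \|Uh\|\ge g^{\mathrm T}Uh=g^{\mathrm T}h=b_5+b_6=4R.
$$

With $u=Uh/\|Uh\|$, the feasible matrix $\operatorname{diag}(uu^{\mathrm T},0,I)$ has objective value at most $n/(2R)+D\le n/R$. Hence $F_\star\le n/R$, and $F_\star>0$ because the data span. Finally, $n\|Q_\star e\|\le n/R$, whereas $\bar Qe=e$. ∎

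**Remark.** The same failure occurs in unconstrained $l_1$ regression with four unknowns. Take $d=4$, and apply the same reweighting to

$$
\min_{z\in\mathbb R^4}\ \sum_in_i|a_i^{\mathrm T}z|+n\,|1-g^{\mathrm T}z/n|,
$$

where $n_i$ and $n$ count repeated observations. The iterates are $z^k=\delta_kM^{-1}g/(w_e^k+\kappa_k)$, now with $\kappa_k=\delta_kg^{\mathrm T}M^{-1}g/n$. The last residual is again $w_e^k/(w_e^k+\kappa_k)$. The induction above applies and gives $z^k\to0$, where the objective value is $n$. The value at $nh/(4R)$ is $n/(2R)$.

## 4. Convergence of the CIRLS Algorithm

In this section $\chi=\{x_1,\dots,x_N\}$ is any spanning multiset and $1\le d<D$. We prepare the theorem with two lemmas, which hold for every schedule.

We use a theorem of Stewart [12] and Todd [13]: if $X$ has full column rank, then $(X^{\mathrm T}\Lambda X)^{-1}X^{\mathrm T}\Lambda$ is bounded over all positive diagonal matrices $\Lambda$. It shows that the vectors $(C^k)^{-1}x_i/w_i^k$ are bounded.

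We also use the usual descent inequality of IRLS. If $w\ge\delta>0$, $r\ge0$ and $w'=\max\{\delta,r\}$, then

$$
\frac{r^2}{w}+w-\frac{r^2}{w'}-w'=(w-w')\Big(1-\frac{r^2}{ww'}\Big)\ge\frac{(w-w')^2}{w}. \tag{9}
$$

**Lemma 3** *The sequences $w^k$ and $y^k$ are bounded, and the limits $F_\infty=\lim F(Q^k)$ and $G=\lim G^k$ exist. Every $y$ in the affine space $\mathcal Y=\{y:\sum_iy_ix_i^{\mathrm T}=G\}$ satisfies*

$$
F_\infty\le F_\star\max_i\|y_i\|. \tag{10}
$$

*Proof.* Let $E_k=\langle G^k,Q^k\rangle=\sum_i\|Q^kx_i\|^2/w_i^k$ and $J_k=E_k+\sum_iw_i^k$. By (9) and the optimality of $Q^{k+1}$,

$$
J_k-J_{k+1}\ge\sum_i(w_i^{k+1}-w_i^k)^2/w_i^k.
$$

So $E_k$ and $w^k$ are bounded, and $w^{k+1}-w^k\to0$. Consequently $\|Q^kx_i\|-w_i^k\to0$. Lemma 1 gives $\|G^k\|\le E_k$, so $y_i^k=G^k(C^k)^{-1}x_i/w_i^k$ is bounded. Therefore

$$
E_k-F(Q^k)=\sum_i\|y_i^k\|\,(\|Q^kx_i\|-w_i^k)\to0.
$$

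It follows that $E_k$, $F(Q^k)$ and $\sum_iw_i^k$ all tend to $F_\infty=\frac12\lim J_k$.

Let $(Q,w,y,H)$ and $(Q',w',y',H')$ be limit points of $(Q^k,w^k,y^k,G^k)$ such that $w$ and $w'$ have the same support $S$. We claim that $H=H'$. On $S$ we have $\|y_i\|=\|y_i'\|=1$. By Lemma 1,

$$
F_\infty\le\langle H,Q'\rangle=\sum_{i\in S}w_i'\langle y_i,y_i'\rangle\le\sum_{i\in S}w_i'=F_\infty,
$$

so $y=y'$ on $S$.

Let $\Pi$ be the orthoprojector onto $\{x_i:i\notin S\}^\perp$. Then $H\Pi=H'\Pi$. The kernel of $\Pi$ lies in $\ker Q$, so its dimension is at most $d$. Passing to the limit in Lemma 1 gives $H(I-\Pi)=\|H\|(I-\Pi)$. The top eigenspace of $H$ has dimension at least $d+1$, so it meets the range of $\Pi$ nontrivially, and $\|H\|=\|H\Pi\|$. The same holds for $H'$, which proves the claim.

Thus $G^k$ has finitely many limit points. Since $w^{k+1}-w^k\to0$, the claim also gives $G^{k+1}-G^k\to0$. A bounded sequence with these two properties converges. Finally, $F_\infty\le\langle G,Q_\star\rangle=\sum_i\langle y_i,Q_\star x_i\rangle$ for $y\in\mathcal Y$, which gives (10). ∎

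The weights may vanish at many different speeds, so we record their ratios. Put $w_0^k=\delta_k$, and define the *state*

$$
\xi^k=\big(y^k,\ (w_i^k/w_l^k)_{0\le i,l\le N}\big).
$$

We regard the ratios as elements of $[0,\infty]$. The set $\Omega$ of limit points of $\xi^k$ is compact. Every sequence $k_n\to\infty$ has a subsequence along which $\xi^{k_n+j}$ converges, for each $j\in\mathbb Z$, to a state $\xi(j)\in\Omega$. We call $(\xi(j))_{j\in\mathbb Z}$ a *limit orbit*.

For a state in $\Omega$, write $i\gg l$ if $w_i/w_l=\infty$. Indices with finite positive ratios form classes, called *levels*. The levels are totally ordered by $\gg$, and $0$ belongs to the lowest.

A *stack* is a union of the highest $r\ge0$ levels, not containing $0$, such that $\|y_i\|$ is a positive constant on each of these levels. We call this constant the *rate* of the level.

Complements below are taken in $\{1,\dots,N\}$. For $T\subsetneq\{1,\dots,N\}$ define

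$$
p_i=\Big(\sum_{l\notin T}\frac{w_l}{w_i}\Big)^{-1}\ \ (i\notin T),\qquad \gamma=\sum_{i\notin T}p_i\|y_i\|,\qquad \nu=\sum_{i\notin T}p_i(\|y_i\|-\gamma)^2.
$$

These are continuous functions of the state. The vector $p$ is a probability vector, and its support consists of the highest indices outside $T$. We say that $T^c$ is *detached* if $i\gg0$ for some $i\notin T$. This is a closed condition. If $T$ is a stack, $T^c$ is detached, $\gamma>0$ and $\nu=0$, then $T\cup\operatorname{supp}p$ is a stack.

If $\sum_iz_ix_i^{\mathrm T}=0$, then $\sum_iw_i^k\langle y_i^k,z_i\rangle=\sum_i\langle Q^kx_i,z_i\rangle=0$. Dividing by $\sum_{i\notin T}w_i^k$ and passing to the limit shows that every state in $\Omega$ satisfies

$$
\sum_{i\notin T}p_i\langle y_i,y_i'-y_i\rangle=0\qquad\text{for all }y'\in\mathcal Y\text{ with }y_T'=y_T. \tag{11}
$$

Part (c) of the next lemma adapts Lawson's monotonicity argument for reweighted Chebyshev approximation [14].

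**Lemma 4** *(a) The vectors $y_i$, with $i$ in a stack of a state in $\Omega$, form a finite set $\mathcal Z$.*

*(b) On a limit orbit, a stack $T$ of $\xi(j)$ is a stack of $\xi(j+1)$. It has the same levels, the same ratios inside each level, and the same $y_T$.*

*(c) If also $T^c$ is detached at time $j$ and $\gamma(j)>0$, then $T^c$ is detached at time $j+1$, and*

$$
p_i(j+1)=\frac{p_i(j)\|y_i(j)\|}{\gamma(j)},\qquad \gamma(j)\big(\gamma(j+1)-\gamma(j)\big)\ge\nu(j). \tag{12}
$$

*(d) Under the assumptions of (c), some state in $\Omega$ has a stack made of the levels of $T$, with the same rates, followed by a level of rate at least $\gamma(j)$.*

*Proof.* (a) Take two stacks with the same ordered list of levels, and with vectors $y$ and $y'$. Suppose that $y=y'$ above a level $S$, whose rates in the two stacks are $\lambda$ and $\lambda'$. By (11),

$$
\lambda^2=\sum_{i\in S}p_i\langle y_i,y_i'\rangle\le\lambda\lambda'.
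$$

Symmetry gives $\lambda=\lambda'$, and equality then forces $y=y'$ on $S$. So the list of levels determines the vectors, and there are finitely many lists.

(b) By (3), in the limit each level of $T$ is multiplied by its positive rate. All other weights are multiplied by factors that are bounded above. So the levels of $T$ and their internal ratios persist. Suppose that $y(j+1)=y(j)$ above a level $S$ of $T$. Adding the two instances of (11), at times $j$ and $j+1$, gives $\sum_{i\in S}p_i\|y_i(j+1)-y_i(j)\|^2=0$. Induction over the levels proves (b).

(c) By (3), $w_i^{k+1}$ differs from $w_i^k\|y_i^k\|$ by at most $\delta_k$. This is negligible against the total weight of a detached set, which gives detachment at $j+1$ and the formula for $p$. By (b) and (11),

$$
\gamma(j)^2+\nu(j)=\sum_{i\notin T}p_i(j)\|y_i(j)\|^2=\sum_{i\notin T}p_i(j)\langle y_i(j),y_i(j+1)\rangle\le\gamma(j)\gamma(j+1).
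$$

(d) From time $j$ on, $\gamma$ is nondecreasing and bounded, so $\nu\to0$. Any accumulation point of the forward orbit has the required stack. ∎

**Theorem 2** *Suppose that the schedule satisfies $\rho_k-\rho_{k-1}\to0$. Then, for all spanning data and all $1\le d<D$, the iterates of Algorithm 1 satisfy $F(Q^k)\to F_\star$. In particular, every limit point is a minimizer of (1).*

*Proof.* Suppose that $F_\infty>F_\star$. By (10),

$$
\max_i\|y_i\|>1\qquad\text{for all }y\in\mathcal Y. \tag{13}
$$

*Step 1: a maximal stack.* The *word* of a stack lists the numbers $\|y_i\|$, one for each index, from the highest level down. Its *signature* is obtained by replacing the first letter greater than $1$, if there is one, by $2$ and deleting all later letters. Order signatures lexicographically, with every word larger than its proper prefixes.

By Lemma 4(a), there is a largest signature over all stacks of all states in $\Omega$. Let it occur at $\bar\xi=\lim\xi^{k_n}$, with vectors $\bar y$. It has one of the forms

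$$
\text{(A)}\ \ (\sigma_1,\dots,\sigma_m,2),\qquad\qquad\text{(B)}\ \ (\sigma_1,\dots,\sigma_m),
$$

where $m\ge0$ and $0<\sigma_i\le1$. Number the data so that the first $m$ letters belong, in order, to the stack $T=\{1,\dots,m\}$. Then $\sigma_i=\|\bar y_i\|$, and $m<N$ by (13). Put $W_k=\sum_{i\notin T}w_i^k\ge\delta_k$. When $T^c$ is detached in a limit state, the corresponding ratios $W_{k+1}/W_k$ tend to its value of $\gamma$.

Choose $0<\varepsilon<\underline\rho$ so that distinct elements of $\mathcal Z$ are more than $2\varepsilon$ apart. Require the same of distinct elements of $\{0,1\}\cup\{\|z\|:z\in\mathcal Z\}$. Call a time $k$ *good* if $\|y_i^k-\bar y_i\|\le\varepsilon$ for all $i\in T$ and, in the respective cases,

$$
\text{(A)}\ \ W_{k+1}\ge(1+2\varepsilon)W_k\ \text{ and }\ W_k\le w_i^k\ \ (i\in T),\qquad\text{(B)}\ \ W_{k+1}\le\varepsilon W_k.
$$

Let $k_n'$ be the first time $k\ge k_n$ that is not good. It exists because $W_k$ is bounded above and $W_k\ge\underline\rho^{\,k}\delta_0$. In case (A), $k_n'>k_n$ for large $n$. Pass to a subsequence along which $k_n'$ generates a limit orbit $\xi(j)$, the ratios $\rho_{k_n'}$ tend to some $\rho\in[\underline\rho,1]$, and $k_n'-k_n\to J\in\{0,1,\dots,\infty\}$.

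*Step 2: the stack persists.* We claim that for every integer $j\ge-J$, the set $T$ is a stack of $\xi(j)$ with word $(\sigma_1,\dots,\sigma_m)$ and $y_T(j)=\bar y_T$. For finite $J$ this is Lemma 4(b), and for $m=0$ it is trivial. Let $J=\infty$ and $m\ge1$.

Consider $i\in T$ during the good times from $k_n$ to $k_n'-1$. In case (A), $w_i^k/\delta_k\ge W_k/\delta_k\ge W_{k_n}/\delta_{k_n}\to\infty$. Moreover, $W_k/w_i^k$ is at most $1$ and grows by a factor of at least $(1+2\varepsilon)/(1+\varepsilon)$ per step. In case (B), $w_i^k/W_k$ is nondecreasing, and its value at $k_n$ tends to infinity.

In both cases, therefore, $i\gg0$ in $\xi(j)$ for $j<0$, and the ratio $W/w_i$ in $\xi(j)$ tends to $0$ as $j\to-\infty$. Also, for large $n$, we have $w_i^{k+1}=w_i^k\|y_i^k\|$ at all these times. By the choice of $\varepsilon$, every $\xi(j)$ with $j<0$ then satisfies

$$
i\gg l\qquad\text{whenever }1\le i<l\le m\text{ and }\sigma_i>\sigma_l. \tag{14}
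$$

We prove the claim one level at a time, starting from the empty stack. Suppose that $T'\subsetneq T$ is a stack of every $\xi(j)$, with word $(\sigma_1,\dots,\sigma_q)$ and $y_{T'}(j)=\bar y_{T'}$. Form $p,\gamma,\nu$ relative to $T'$.

For $j<0$ the complement of $T'$ is detached. As $j\to-\infty$, the mass of $p(j)$ outside $T$ tends to zero, so $\liminf\gamma(j)\ge\varepsilon$. Thus (12) holds for all $j$. Consequently, as $j\to-\infty$, $\gamma(j)$ decreases to some $\gamma^*>0$ and $\nu(j)\to0$.

Let $\xi^*$ be an accumulation point as $j\to-\infty$. It has a stack $T'\cup S$, where $S=\operatorname{supp}p^*\subset T$ is a level of rate $\gamma^*$. For $i\in S$, the vector $y_i^*\in\mathcal Z$ is within $\varepsilon$ of $\bar y_i\in\mathcal Z$. Hence $y_i^*=\bar y_i$ and $\sigma_i=\gamma^*$.

We next show that $\gamma^*\ge\sigma_{q+1}$. Otherwise, take $h\in S$. The sets $T'\cup\{h\}$ and $\{1,\dots,q+1\}$ have the same size, and the first has one more index $l$ with $\sigma_l<\sigma_{q+1}$. So there are $l\in T'\cup\{h\}$ and $i\notin T'$ with

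$$
i\le q+1<l,\qquad \sigma_i\ge\sigma_{q+1}>\sigma_l.
$$

By (14), $i\gg l$ in $\xi^*$. This is impossible, because $l$ lies in $T'$ or in the highest level outside $T'$.

On the other hand, Lemma 4(d) and the maximality of the signature give $\gamma(j)\le\sigma_{q+1}$ for all $j$. Thus $\gamma(j)=\sigma_{q+1}$ for all $j$. By (12), $\nu(j)=0$ and $p(j)$ is constant, so $p(j)=p^*$. Therefore $T'\cup S$ is a stack of every $\xi(j)$. By Lemma 4(b), $y_S(j)$ is constant, so it equals $\bar y_S$.

It remains to see that the word of $T'\cup S$ is $(\sigma_1,\dots,\sigma_{q+|S|})$. Suppose that the first difference is at position $q'+1$, where $q<q'<q+|S|$. Maximality forces $\gamma^*<\sigma_{q'+1}$. Repeat the counting argument with $T'$ together with any $q'+1-q$ elements of $S$, compared with $\{1,\dots,q'+1\}$. It again gives $i\notin T'$ and $l\in T'\cup S$ with $i\gg l$, which is impossible. This completes the induction.

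The claim shows that, for large $n$, the time $k_n'$ fails to be good only through the inequality between $W_{k+1}$ and $W_k$. From now on, $p,\gamma,\nu$ are formed relative to $T$.

*Step 3: case (A).* The set $T^c$ is detached at times $-1$ and $0$, and

$$
\gamma(0)\le1+2\varepsilon\le\gamma(-1).
$$

By (12), $\nu(-1)=0$ and $\gamma(-1)=1+2\varepsilon$. So $1+2\varepsilon$ is the rate of a level in a stack. This contradicts the choice of $\varepsilon$.

*Step 4: case (B).* By Lemma 4(d) and maximality, no state in which $T$ is a stack with word $(\sigma_1,\dots,\sigma_m)$ can have both $T^c$ detached and $\gamma>0$. If $T^c$ were detached at time $0$, we would have $\gamma(0)\ge\varepsilon$. So it is not detached, and the ratios $v_i=w_i/w_0$ for $i\notin T$ are finite at time $0$.

Here we use the hypothesis on the schedule. It gives $\rho_{k_n'+j}\to\rho$ for every $j$, so

$$
v_i(j+1)=\max\{1,\|r_i(j)\|\},\qquad r_i(j)=v_i(j)y_i(j)/\rho\qquad(j\ge0,\ i\notin T).
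$$

Let $\Psi(j)=\sum_{i\notin T}v_i(j)\big(\|y_i(j)\|^2/\rho^2-1\big)$, and let primes denote time $j+1$. By completing the square and using (11),

$$
\sum_{i\notin T}\frac{v_i'\|y_i'\|^2}{\rho^2}\ge\sum_{i\notin T}\Big(\frac{2\langle r_i,y_i'\rangle}{\rho}-\frac{\|r_i\|^2}{v_i'}\Big)=\sum_{i\notin T}\Big(\frac{2\|r_i\|^2}{v_i}-\frac{\|r_i\|^2}{v_i'}\Big).
$$

Together with (9) and $v_i\ge1$, this gives

$$
\Psi(j+1)-\Psi(j)\ge\sum_{i\notin T}(v_i'/v_i-1)^2.
$$

If $\Psi$ is bounded, then $v_i'/v_i\to1$, so $\limsup_j\|y_i(j)\|\le\rho\le1$ for $i\notin T$. Since $\|y_i(j)\|=\sigma_i\le1$ on $T$, an accumulation point of $y(j)$ contradicts (13).

Otherwise $\Psi(j)\to\infty$, and so $\sum_{i\notin T}v_i(j)\to\infty$. At an accumulation point of $\xi(j)$, the set $T$ is a stack with the same word, $T^c$ is detached, and $\sum_ip_i\|y_i\|^2\ge\rho^2$. Then $\gamma>0$, which was excluded at the start of this step.

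Both cases are impossible, so $F_\infty=F_\star$. ∎

## 5. Comparison of Schedules

Call a schedule *safe* if $F(Q^k)\to F_\star$ for all $1\le d<D$ and all spanning data.

**Corollary 1** *A schedule with eventually periodic ratios is safe if and only if the ratios are eventually constant, that is, $\delta_k=c\eta^k$ for all large $k$.*

*Proof.* Eventually constant ratios are covered by Theorem 2. Any other eventually periodic sequence of ratios satisfies (4), so Theorem 1 applies. ∎

Table 1 lists some consequences, with $0<\eta<1$.

**Table 1.** Behavior of CIRLS under several schedules.

| $\delta_k$ | Parameters | Outcome | Reason |
|---|---|---|---|
| $(k+1)^{-\alpha}$ | $\alpha>0$ | safe | Theorem 2 |
| $\eta^k$ | | safe | Theorem 2 |
| $\eta^{\lfloor k/m\rfloor}$ | integer $m\ge2$ | unbounded approximation ratio | Theorem 1 |
| $\eta^k(1+\tau(-1)^k)$ | $0<\tau\le\frac{1-\eta}{1+\eta}$ | unbounded approximation ratio | Theorem 1 |

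The third schedule smooths at least as much as the second at every step, yet it can fail. The fourth is within a factor $1\pm\tau$ of the second, for arbitrarily small $\tau$. So no condition on the order of magnitude of $\delta_k$ characterizes the safe schedules.

## 6. Conclusion

On spanning data, the error bound of Luo and Ye extends to $\delta=0$ for their geometric schedule. It does not extend to all monotone schedules: for $4\le d<D$, every oscillating schedule with ratios bounded away from zero can lead to a limit that is worse than the optimum by any prescribed factor.

The counterexamples are worst-case data, with repeated points and with many points exactly on a subspace. We make no claim about random data, and Theorem 2 gives no rate. We leave open the schedules whose ratios jump infinitely often without satisfying (4), and the sequences whose ratios are not bounded away from zero.

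## References

[1] Lerman, G., McCoy, M.B., Tropp, J.A. and Zhang, T. (2015) Robust Computation of Linear Models by Convex Relaxation. *Foundations of Computational Mathematics*, **15**, 363-410.

[2] Luo, X. and Ye, W.Z. (2019) Continuous Iteratively Reweighted Least Squares Algorithm for Solving Linear Models by Convex Relaxation. *Advances in Pure Mathematics*, **9**, 523-533.

[3] Beck, A. (2015) On the Convergence of Alternating Minimization for Convex Programming with Applications to Iteratively Reweighted Least Squares and Decomposition Schemes. *SIAM Journal on Optimization*, **25**, 185-209.

[4] Daubechies, I., DeVore, R., Fornasier, M. and Güntürk, C.S. (2010) Iteratively Reweighted Least Squares Minimization for Sparse Recovery. *Communications on Pure and Applied Mathematics*, **63**, 1-38.

[5] Voronin, S. and Daubechies, I. (2015) An Iteratively Reweighted Least Squares Algorithm for Sparse Regularization. arXiv:1511.08970.

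[6] Kümmerle, C., Mayrink Verdun, C. and Stöger, D. (2020) Iteratively Reweighted Least Squares for Basis Pursuit with Global Linear Convergence Rate. arXiv:2012.12250.

[7] Lerman, G., Li, K., Maunu, T. and Zhang, T. (2025) Global Convergence of Iteratively Reweighted Least Squares for Robust Subspace Recovery. arXiv:2506.20533.

[8] Kümmerle, C., Masak, T. and Stöger, D. (2026) Tight Majorizations and Convergence Rates of Nuclear Norm Minimization IRLS. arXiv:2608.23765.

[9] Kuhn, H.W. (1973) A Note on Fermat's Problem. *Mathematical Programming*, **4**, 98-107.

[10] Straszak, D. and Vishnoi, N.K. (2016) IRLS and Slime Mold: Equivalence and Convergence. arXiv:1601.02712.

[11] Aravkin, A.Y., Burke, J.V. and He, D. (2019) IRLS for Sparse Recovery Revisited: Examples of Failure and a Remedy. arXiv:1910.07095.

[12] Stewart, G.W. (1989) On Scaled Projections and Pseudoinverses. *Linear Algebra and Its Applications*, **112**, 189-193.

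[13] Todd, M.J. (1990) A Dantzig-Wolfe-Like Variant of Karmarkar's Interior-Point Linear Programming Algorithm. *Operations Research*, **38**, 1006-1018.

[14] Lawson, C.L. (1961) Contributions to the Theory of Linear Least Maximum Approximation. Ph.D. Thesis, University of California, Los Angeles.
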